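\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\su}{\mathbf{u}}
\newcommand{\sv}{\mathbf{v}}
\newcommand{\sa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ex}{\eta_{\mathbf{x}}}
\newcommand{\ey}{\eta_{\mathbf{y}}}
\newcommand{\ke}{\kappa_\epsilon}
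\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Two-Timescale Gradient Descent Ascent Is Optimal for\\ Nonsmooth Weakly-Convex-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the analysis of two-timescale gradient descent ascent (TTGDA) for $\min_{\x}\max_{\y\in\Y}f(\x,\y)$, where $f$ is weakly convex in $\x$ and concave in $\y$, and $\Y$ is convex and compact. For nonsmooth Lipschitz $f$, Lin, Jin and Jordan showed that TTGDA finds an $\epsilon$-stationary point with $O(\epsilon^{-8})$ (stochastic) subgradients, or $\tilde O(\epsilon^{-6})$ under strong concavity. We prove that the same algorithm, with constant stepsizes and one sample per iteration, needs only $O(\epsilon^{-6})$ and $O(\epsilon^{-4})$, respectively. We also prove matching lower bounds for all randomized first-order algorithms, even with an exact oracle. For smooth nonconvex-concave problems, we improve the bounds for TTGDA from $O(\epsilon^{-6})$ to $O(\epsilon^{-4})$ with exact gradients, and from $O(\epsilon^{-8})$ to $O(\epsilon^{-6})$ with stochastic gradients. All of the upper bounds come from one potential function.
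\end{abstract}

\section{Introduction}
Adversarial training and distributionally robust learning lead to games in which the learner faces a nonconvex problem and the adversary faces a concave one. Their standard model is
\begin{equation}\label{prob}
\min_{\x\in\br^m}\ \Phi(\x),\qquad \Phi(\x)=\max_{\y\in\Y}f(\x,\y),
\end{equation}
with $\Y\subseteq\br^n$ convex and compact. The most elementary method for Eq.~\eqref{prob} lets both players take (sub)gradient steps, with a smaller stepsize for the min player. This is \emph{two-timescale gradient descent ascent}, displayed in Algorithm~\ref{alg}. It is called TTGDA when the oracle $G$ is exact and TTSGDA when $G$ is stochastic.

\begin{algorithm}[h]
\caption{TTGDA (exact $G$) and TTSGDA (stochastic $G$, batch size one)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $(\x_0,\y_0)\in\br^m\times\Y$, stepsizes $\ex\le\ey$, horizon $T$.
\FOR{$t=0,1,\ldots,T-1$}
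\STATE $(\hat\g_{\x}^t,\hat\g_{\y}^t)\leftarrow G(\x_t,\y_t,\xi_t)$ for a fresh independent sample $\xi_t$.
\STATE $\x_{t+1}\leftarrow\x_t-\ex\hat\g_{\x}^t$ and $\y_{t+1}\leftarrow\mathcal P_{\Y}(\y_t+\ey\hat\g_{\y}^t)$.
\ENDFOR
\STATE \textbf{Return:} $\hat\x=\x_t$ for a uniformly random $t\in\{0,\ldots,T\}$.
\end{algorithmic}
\end{algorithm}

Lin, Jin and Jordan~\cite{LJJ20,LJJ} established the complexity bounds for this method listed in Table~\ref{tab}. Faster rates have been obtained by changing the algorithm, through inner loops, proximal centers or extragradient steps. This leaves two questions. Are such changes necessary? And what is the best possible rate when $f$ is nonsmooth?

Our main results answer both questions for nonsmooth problems. Let $f$ be $L$-Lipschitz, $\rho$-weakly convex in $\x$ and $\mu$-strongly concave in $\y$, where $\mu=0$ is allowed. Let $D$ bound the diameter of $\Y$ and let $\Delta$ be the initial gap. Theorem~\ref{thm:nonsmooth} shows that TTGDA finds an $\epsilon$-stationary point with
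\begin{equation}\label{eq:rate}
O\left(\frac{\ke\,\rho L^2\Delta}{\epsilon^4}\right)\ \text{subgradients, where}\quad \ke=\max\left\{1,\ \min\left\{\frac{\rho}{\mu},\frac{\rho^2D^2}{\epsilon^2}\right\}\right\}.
\end{equation}
With noise of variance $\sigma^2$, one replaces $L^2$ by $L^2+\sigma^2$. This saves a factor of order $\epsilon^{-2}$ in both nonsmooth theorems of~\cite{LJJ}, under the same assumptions. Theorem~\ref{thm:lower} shows that Eq.~\eqref{eq:rate} is optimal up to an absolute constant among all randomized first-order algorithms when $\mu\le\rho$, $\rho\Delta\le L^2$ and $\epsilon$ is small. For $\mu=0$ and an exact oracle, the best lower bound previously known to us was $\Omega(\epsilon^{-4})$, and we raise it to $\Omega(\epsilon^{-6})$.

Two further theorems concern $\ell$-smooth problems. Theorem~\ref{thm:smooth} saves a factor of order $\epsilon^{-2}$ in the concave case and drops the assumption that $f$ is Lipschitz in $\x$. In the strongly concave case it shows that a stepsize ratio of order $\kappa=\ell/\mu$ suffices, in place of $\kappa^2$. Theorem~\ref{thm:batch} shows that TTSGDA attains $\EE\|\nabla\Phi(\hat\x)\|^2\le\epsilon^2$ with $O(\kappa^3\epsilon^{-4})$ samples and batch size one, which was left open in~\cite{LJJ}.

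\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Setting & Oracle & \cite{LJJ} & This paper & Lower bound\\
\midrule
Nonsmooth, concave & either & $\epsilon^{-8}$ & $\epsilon^{-6}$ & $\epsilon^{-6}$ (Theorem~\ref{thm:lower})\\
Nonsmooth, strongly concave & either & $\mu^{-1}\epsilon^{-6}\log^2\frac1\epsilon$ & $\mu^{-1}\epsilon^{-4}$ & $\mu^{-1}\epsilon^{-4}$ (Theorem~\ref{thm:lower})\\
Smooth, concave & exact & $\epsilon^{-6}$ & $\epsilon^{-4}$ & $\epsilon^{-3}$ \cite{PZL,WGY}\\
Smooth, concave & stochastic & $\epsilon^{-8}$ & $\epsilon^{-6}$ & $\epsilon^{-6}$ \cite{WGY}\\
Smooth, strongly concave & exact & $\kappa^2\epsilon^{-2}$ $^\dagger$ & $\kappa\epsilon^{-2}$ & $\sqrt\kappa\,\epsilon^{-2}$ $^\dagger$ \cite{LTZJ,ZYGKH}\\
Smooth, strongly concave & stochastic & $\kappa^3\epsilon^{-4}$ $^\dagger$ & $\kappa\epsilon^{-4}$ & $\kappa\epsilon^{-4}$ \cite{ZWY,Zhou}\\
\bottomrule
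\end{tabular}
\caption{Complexity of TTGDA and TTSGDA under Definition~\ref{def:stat}. Entries marked $\dagger$ are stated for the stronger criterion $\|\nabla\Phi\|\le\epsilon$. The cited stochastic lower bounds concern zero-respecting algorithms.}\label{tab}
\end{table}

The gain comes from changing the point that $\y_t$ is compared with. The analysis in~\cite{LJJ} compares $\y_t$ with a best response to a recent iterate and pays for the worst-case motion of $\x_t$. We compare the pair $(\x_t,\y_t)$ with the saddle point of a proximal problem centered at that pair. The proximal terms of the two players have the \emph{same sign} and are weighted by the stepsize ratio. The value of this problem decreases along Algorithm~\ref{alg}, up to small errors, even if $\y_t$ is far from a best response.

\paragraph{Notation.} Norms are Euclidean for vectors and spectral for matrices. We write $\mathcal P_{\Y}$ for the projection onto $\Y$, $\su_+$ for the coordinatewise positive part of $\su$, and $\z=(\x,\y)$. A positive number divided by zero is $+\infty$. In formal statements, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants and the rounding of iteration counts. A tilde also hides logarithms.

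\section{Related Work}
\paragraph{Nonsmooth setting.} The closest work is~\cite{LJJ}, whose algorithm and assumptions we keep. Nested-loop methods were already known to reach the exponents in Eq.~\eqref{eq:rate}: Rafique et al.~\cite{RLLY} obtained $\tilde O(\epsilon^{-6})$ in the concave case, and Yan et al.~\cite{YXLLY} obtained $\tilde O(\epsilon^{-4})$ in the strongly concave case. Hu et al.~\cite{HQLY} gave a single-loop $O(\epsilon^{-4})$ method for the latter case, with an auxiliary sequence and further regularity of $\nabla_{\y}f$. What is new here is that plain TTGDA attains these rates without logarithms, and that the rates are optimal. For weakly convex \emph{minimization}, Li and Pan~\cite{LP} proved that the $O(\rho L^2\Delta\epsilon^{-4})$ bound of Davis and Drusvyatskiy~\cite{DD} is optimal for deterministic algorithms when $\rho\Delta\le L^2$, and Liu~\cite{Liu} treated randomized algorithms. Those bounds do not contain the factor $\ke$.

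\paragraph{Smooth setting.} Smoothed GDA attains $O(\epsilon^{-4})$ in the concave case~\cite{ZXSL,LNPZ}, and the optimal deterministic rate is $\epsilon^{-3}$~\cite{PZL,WGY,ZXS}. The stochastic rates $\kappa\epsilon^{-4}$ and $\epsilon^{-6}$ are attained by the nested-loop method SAPD+~\cite{ZAG}; see~\cite{ZZXD} for single-loop extragradient methods. The $\epsilon^{-6}$ rates of TTGDA and of its dual-perturbed variant have been shown to be tight~\cite{MDLM,LNPZ}. Those results concern the small stepsizes $\ex=\Theta(\epsilon^4)$ of the earlier analyses, so they are consistent with Theorem~\ref{thm:smooth}, which takes $\ex=\Theta(\epsilon^2)$ for exact gradients.

\paragraph{Proof techniques.} The use of a Moreau envelope as a potential is due to~\cite{DD}, and saddle points of proximal subproblems are central in~\cite{ZXSL}. Our potential differs from the saddle envelope studied in~\cite{GLWM} in the sign of the dual proximal term. It can be viewed as a proximal counterpart of Seung's Lyapunov function for the smooth continuous-time flow~\cite{Seung}, which combines the payoff with the kinetic energy. Quadratic regularization of the dual is standard (see, e.g.,~\cite{LNPZ}); we use it in the analysis only.

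Our lower bound borrows the nonconvex chain, the soft projection and the random rotation from Carmon et al.~\cite{CDHS}, the piecewise linear function from Nemirovski~\cite{Nem}, and the idea of a smooth progress indicator from Arjevani et al.~\cite{ACDFSW}. Placing dual chains between consecutive primal coordinates goes back to~\cite{LTZJ,ZYGKH}. The new ingredient is a gate that lets all dual chains share one ball and one Lipschitz constant while leaving the primal function unchanged.

\section{Preliminaries and Technical Background}
A function $\varphi$ is \emph{$\rho$-weakly convex} if $\varphi+\frac\rho2\|\cdot\|^2$ is convex, \emph{$\mu$-strongly concave} if $\varphi+\frac\mu2\|\cdot\|^2$ is concave, and \emph{$\ell$-smooth} if its gradient is $\ell$-Lipschitz. The following assumption is always in force.

\begin{assumption}\label{ass:base}
The set $\Y$ is convex and compact with diameter at most $D$. On $\br^m\times\Y$, the function $f$ is continuous, $\rho$-weakly convex in $\x$ and $\mu$-strongly concave in $\y$, where $\rho>0$ and $\mu\ge0$. Moreover, $\Delta_\Phi=\Phi(\x_0)-\inf\Phi$ is finite.
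\end{assumption}

The oracle is unbiased with variance at most $\sigma^2$, and TTGDA is the case $\sigma=0$. That is, the mean $\g=(\g_{\x},\g_{\y})=\EE G(\x,\y,\xi)$ satisfies $\EE\|G(\x,\y,\xi)-\g\|^2\le\sigma^2$ and is a pair of partial subgradients:
\begin{align}
f(\su,\y)&\ge f(\x,\y)+\ip{\g_{\x}}{\su-\x}-\tfrac\rho2\|\su-\x\|^2&&\text{for all }\su\in\br^m,\label{eq:subx}\\
f(\x,\sv)&\le f(\x,\y)+\ip{\g_{\y}}{\sv-\y}-\tfrac\mu2\|\sv-\y\|^2&&\text{for all }\sv\in\Y.\label{eq:suby}
\end{align}
Let $\y^\star$ maximize $f(\x_0,\cdot)$ over $\Y$. We define the \emph{initial gap} as
\[
\Delta=\Delta_\Phi+\tfrac\mu2\|\y_0-\y^\star\|^2 .
\]
The second term is at most $\min\{\frac\mu2D^2,\ \Phi(\x_0)-f(\x_0,\y_0)\}$. In particular, $\Delta=\Delta_\Phi$ if $\mu=0$.

As a maximum of $\rho$-weakly convex functions, $\Phi$ is $\rho$-weakly convex. Its Moreau envelope is $\Phi_{1/2\rho}(\x)=\min_{\su}\{\Phi(\su)+\rho\|\su-\x\|^2\}$. The minimizer $\p$ is unique and is called the proximal point of $\x$, and $\nabla\Phi_{1/2\rho}(\x)=2\rho(\x-\p)$~\cite[Lemma~2.2]{DD}.

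\begin{definition}\label{def:stat}
A random point $\hat\x$ is $\epsilon$-stationary if $\EE\|\nabla\Phi_{1/2\rho}(\hat\x)\|^2\le\epsilon^2$.
\end{definition}

The proximal point of $\x_0$ satisfies $\rho\|\p-\x_0\|^2\le\Delta_\Phi$, so $\|\nabla\Phi_{1/2\rho}(\x_0)\|^2\le4\rho\Delta_\Phi$. When the target is Definition~\ref{def:stat}, we may therefore assume that $\epsilon^2\le4\rho\Delta_\Phi$.

We now define the potential. Given the stepsizes, let
\[
\tau=\ex/\ey\in(0,1],\qquad \nu=\max\{0,\,6\rho\tau-\mu\},\qquad \|\z\|_\tau^2=\|\x\|^2+\tau\|\y\|^2 .
\]
\begin{definition}\label{def:W}
For $\z=(\x,\y)\in\br^m\times\Y$, let $W(\z)=\min_{\su\in\br^m}\max_{\sv\in\Y}Q_{\z}(\su,\sv)$, where
\[
Q_{\z}(\su,\sv)=f(\su,\sv)-\tfrac\nu2\|\sv-\y_0\|^2+\rho\|\su-\x\|^2+\rho\tau\|\sv-\y\|^2 .
\]
\end{definition}
The function $Q_{\z}$ is $\rho$-strongly convex in $\su$. It is $4\rho\tau$-strongly concave in $\sv$ because $\mu+\nu\ge6\rho\tau$. Hence it has a unique saddle point $\bar\z=(\bar\x,\bar\y)$, and we write $r(\z)=\|\z-\bar\z\|_\tau$. The algorithm never computes these objects.

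\begin{lemma}\label{lem:W}
For all $\z,\z'\in\br^m\times\Y$ and $\sv\in\Y$:
\begin{enumerate}
\item $W(\z')\le W(\z)+\rho\big(\|\z'-\bar\z\|_\tau^2-\|\z-\bar\z\|_\tau^2\big)+\frac{\rho\tau}2\|\y'-\y\|^2$.
\item $f(\bar\x,\sv)-f(\x,\bar\y)+\frac\rho2\|\x-\bar\x\|^2-\frac\mu2\|\y-\bar\y\|^2\le-\rho\,r(\z)^2+\nu D^2$.
\item $\|\nabla\Phi_{1/2\rho}(\x)\|^2\le8\rho^2r(\z)^2+4\rho\nu D^2$.
\item $W(\z_0)-W(\z)\le\Delta+\frac\nu2D^2$.
\end{enumerate}
\end{lemma}

\section{Smooth Minimax Optimization}
\subsection{Main results}
\begin{assumption}\label{ass:smooth}
The function $f$ is $\ell$-smooth on $\br^m\times\Y$, and the mean of the oracle is $\nabla f$.
\end{assumption}
Such an $f$ is $\rho$-weakly convex in $\x$ for every $\rho\ge\ell$. If $\mu>0$, we write $\kappa=\ell/\mu\ge1$.

\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{ass:base} and~\ref{ass:smooth}, take $\rho=\ell$, let $\ke$ be as in Eq.~\eqref{eq:rate}, and set
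\[
\ey=\min\left\{\tfrac1{20\ell},\tfrac{\epsilon^2}{128\ell\sigma^2}\right\},\qquad \ex=\tfrac{\ey}{480\ke}.
\]
Then Algorithm~\ref{alg} returns an $\epsilon$-stationary point once $T+1\ge18\Delta/(\ex\epsilon^2)$. The number of (stochastic) gradient evaluations is thus
\[
O\left(\frac{\ke\,\ell\Delta}{\epsilon^2}\max\left\{1,\frac{\sigma^2}{\epsilon^2}\right\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:batch}
Under Assumptions~\ref{ass:base} and~\ref{ass:smooth} with $\mu>0$, set
\[
\ey=\min\left\{\tfrac1{20\ell},\tfrac{\epsilon^2}{256\kappa\ell\sigma^2}\right\},\qquad \ex=\tfrac{\ey}{6\kappa^2}.
\]
Then Algorithm~\ref{alg} achieves $\EE\|\nabla\Phi(\hat\x)\|^2\le\epsilon^2$ once $T+1\ge64\Delta/(\ex\epsilon^2)$. The number of (stochastic) gradient evaluations is thus
\[
O\left(\frac{\kappa^2\ell\Delta}{\epsilon^2}\max\left\{1,\frac{\kappa\sigma^2}{\epsilon^2}\right\}\right).
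\]
\end{theorem}

\begin{remark}
Since $\kappa^2\ell\Delta\le\kappa^2\ell\Delta_\Phi+\kappa\ell^2D^2$, Theorem~\ref{thm:batch} recovers the bound that~\cite{LJJ} proves with batches of size $\Theta(\kappa\sigma^2\epsilon^{-2})$. For batch size one, the bound reported there is $O(\kappa^3\epsilon^{-5})$.
\end{remark}

\subsection{Discussions}
For $\mu=0$ and $\epsilon\le\ell D$, Theorem~\ref{thm:smooth} gives $O(\ell^3D^2\Delta_\Phi(\epsilon^{-4}+\sigma^2\epsilon^{-6}))$. For $\mu>0$ it gives $O(\kappa\ell\Delta(\epsilon^{-2}+\sigma^2\epsilon^{-4}))$. The stochastic terms have the same dependence on $\kappa$ and $\epsilon$ as the lower bounds in~\cite{WGY,ZWY,Zhou}. With exact gradients, accelerated methods remain faster than our bounds for TTGDA. We also stress that the linear dependence on $\kappa$ is proved for Definition~\ref{def:stat} and is not claimed for $\|\nabla\Phi(\hat\x)\|$.

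Li et al.~\cite{LFDJ} showed that a ratio $\ey/\ex$ of order $\kappa$ is necessary and sufficient for local convergence. Theorem~\ref{thm:smooth} gives a global guarantee at this ratio. Concavity matters here: under the Polyak-\L{}ojasiewicz condition alone, a ratio $o(\kappa^2)$ can fail~\cite{Ha}.

\subsection{Proof sketch}\label{sec:sketch}
By part~1 of Lemma~\ref{lem:W}, the potential decreases to first order whenever $\z_t$ moves toward $\bar\z_t$ in the norm $\|\cdot\|_\tau$. Part~2 and the subgradient inequalities show that the update does move in this direction, up to the error $\nu D^2$. Part~3 converts the decrease into stationarity. The outcome is
\begin{equation}\label{eq:master}
\EE\|\nabla\Phi_{1/2\rho}(\hat\x)\|^2\le\frac{8\Delta+4\nu D^2}{\ex(T+1)}+20\rho\nu D^2+32\rho\ey S^2,
\end{equation}
where $S=\sigma$ in the smooth case. The middle term vanishes if $\tau\le\mu/(6\rho)$, and it is $O(\epsilon^2)$ if $\tau=O(\epsilon^2/(\rho D)^2)$. These two options account for the minimum in $\ke$. Appendix~\ref{app:smooth} has the full proofs.

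\section{Nonsmooth Minimax Optimization}
\subsection{Main results}
\begin{assumption}\label{ass:lip}
The function $f$ is $L$-Lipschitz on $\br^m\times\Y$, and the mean of the oracle satisfies $\|\g_{\x}\|\le L$ and $\|\g_{\y}\|\le L$.
\end{assumption}
The bounds on $\g$ hold for all partial Clarke subgradients if $f$ is $L$-Lipschitz near $\br^m\times\Y$.

\begin{theorem}\label{thm:nonsmooth}
Under Assumptions~\ref{ass:base} and~\ref{ass:lip}, let $\ke$ be as in Eq.~\eqref{eq:rate} and set
\[
\ey=\tfrac{\epsilon^2}{128\rho(L^2+\sigma^2)},\qquad \ex=\tfrac{\ey}{480\ke}.
\]
\begin{enumerate}
\item Algorithm~\ref{alg} returns an $\epsilon$-stationary point once $T+1\ge18\Delta/(\ex\epsilon^2)$. The number of (stochastic) subgradient evaluations is thus
\[
O\left(\frac{\rho(L^2+\sigma^2)\Delta}{\epsilon^4}\max\left\{1,\min\left\{\frac\rho\mu,\frac{\rho^2D^2}{\epsilon^2}\right\}\right\}\right).
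\]
\item The same complexity holds with $\Delta_\Phi$ in place of $\Delta$ if, in the case $\mu>\epsilon^2/(\rho D^2)$, the run is preceded by $T_0=\lceil\ke(L^2+\sigma^2)/\epsilon^2\rceil$ iterations with stepsizes $\ex^t=0$ and $\ey^t=\frac1{\mu(t+1)}$.
\end{enumerate}
\end{theorem}

For the lower bound, a \emph{randomized first-order algorithm} knows $\Y$ and all problem parameters. It queries points $(\x,\y)\in\br^m\times\Y$ and receives the exact value $f(\x,\y)$ and the entire partial Clarke subdifferentials. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\rho,L,D,\bar\Delta,\epsilon>0$ and $\mu\ge0$ satisfy
\[
\mu\le\rho,\qquad \epsilon\le\rho D,\qquad \epsilon^2\le c_0\rho\bar\Delta,\qquad \rho\bar\Delta\le L^2 .
\]
Then there are a dimension $m=n=d$ and a ball $\Y\subset\br^d$ centered at the origin for which the following holds. For every randomized first-order algorithm that makes at most
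\[
c_0\,\frac{\rho L^2\bar\Delta}{\epsilon^4}\min\left\{\frac\rho\mu,\frac{\rho^2D^2}{\epsilon^2}\right\}
\]
queries, there is a function $f$ on which the output obeys $\|\nabla\Phi_{1/2\rho}(\hat\x)\|>2\epsilon$ with probability at least $3/4$. This $f$ satisfies Assumption~\ref{ass:base}, is $L$-Lipschitz near $\br^d\times\Y$, and has initial gap $\Delta\le\bar\Delta$ at the origin.
\end{theorem}

\begin{remark}
In this parameter range, TTGDA is therefore optimal up to an absolute constant, and so is TTSGDA when $\sigma=O(L)$. If $\mu>\rho$ or $\epsilon>\rho D$, then $\ke=1$ and Eq.~\eqref{eq:rate} is the rate for weakly convex minimization. The restriction $\rho\bar\Delta\le L^2$ is the one in~\cite{LP}. For larger gaps, Theorem~\ref{thm:lower} applies with $\bar\Delta=L^2/\rho$. The dependence on $\epsilon$ is then still optimal, but we make no claim about the dependence on the gap.
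\end{remark}

\subsection{Proof sketch}
Theorem~\ref{thm:nonsmooth} follows from Eq.~\eqref{eq:master} with $S^2=L^2+\sigma^2$. For Theorem~\ref{thm:lower}, we start from a smooth function with $N=\Theta(\rho\bar\Delta/\epsilon^2)$ hidden coordinates that must be discovered in order. Before each of them we place $K=\Theta(\ke L^2/\epsilon^2)$ hidden dual coordinates. A penalty cancels all dependence on the next primal coordinate until these $K$ coordinates have been found. The max player can always make the penalty vanish, so it does not alter the primal function. Each query reveals at most one coordinate, which forces $NK$ queries. Appendices~\ref{app:nonsmooth} and~\ref{app:lower} have the full proofs.

\section{Conclusion}
With a suitable stepsize ratio, plain TTGDA is an optimal first-order method for Lipschitz weakly-convex-concave minimax problems in the range of Theorem~\ref{thm:lower}. The potential behind this result also improves the guarantees of TTGDA and TTSGDA for smooth problems. We leave open the optimal dependence on the initial gap when $\rho\Delta>L^2$, and whether varying stepsizes can close the remaining gap for smooth problems with exact gradients.

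\appendix
\section{Proofs for Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:W}}
Strong convexity and strong concavity at the saddle point give, for all $\su\in\br^m$ and $\sv\in\Y$,
\begin{align}
Q_{\z}(\su,\bar\y)&\ge W(\z)+\tfrac\rho2\|\su-\bar\x\|^2,\label{eq:E1}\\
Q_{\z}(\bar\x,\sv)&\le W(\z)-2\rho\tau\|\sv-\bar\y\|^2.\label{eq:E2}
\end{align}
Write $a=\|\x-\bar\x\|$ and $b=\|\y-\bar\y\|\le D$, so that $r(\z)^2=a^2+\tau b^2$.

\emph{Part 1.} We have $W(\z')\le\max_{\sv\in\Y}Q_{\z'}(\bar\x,\sv)$. Expanding the squares shows that
\[
Q_{\z'}(\bar\x,\sv)=Q_{\z}(\bar\x,\sv)+\rho\big(\|\z'-\bar\z\|_\tau^2-\|\z-\bar\z\|_\tau^2\big)-2\rho\tau\ip{\sv-\bar\y}{\y'-\y}.
\]
The claim follows from Eq.~\eqref{eq:E2} and $-2\|\sv-\bar\y\|^2-2\ip{\sv-\bar\y}{\y'-\y}\le\frac12\|\y'-\y\|^2$.

\emph{Part 2.} Eq.~\eqref{eq:E1} with $\su=\x$ and Eq.~\eqref{eq:E2} give $Q_{\z}(\bar\x,\sv)-Q_{\z}(\x,\bar\y)\le-\frac\rho2a^2$. By Definition~\ref{def:W},
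\[
Q_{\z}(\bar\x,\sv)\ge f(\bar\x,\sv)-\tfrac\nu2D^2+\rho a^2,\qquad Q_{\z}(\x,\bar\y)\le f(\x,\bar\y)+\rho\tau b^2 .
\]
Hence $f(\bar\x,\sv)-f(\x,\bar\y)+\frac\rho2a^2\le-\rho a^2+\rho\tau b^2+\frac\nu2D^2$. Since $\mu+\nu\ge6\rho\tau$, we also have $-\frac\mu2b^2\le-3\rho\tau b^2+\frac\nu2D^2$. Adding these two inequalities proves the claim.

\emph{Part 3.} Let $P(\su)=\Phi(\su)+\rho\|\su-\x\|^2$, which is $\rho$-strongly convex with minimizer $\p$. Maximizing Eq.~\eqref{eq:E2} over $\sv$ gives
\begin{equation}\label{eq:PW}
P(\bar\x)\le W(\z)+\tfrac\nu2D^2 .
\end{equation}
On the other hand, $P(\p)\ge Q_{\z}(\p,\bar\y)-\rho\tau b^2$. Thus Eq.~\eqref{eq:E1} gives
\[
P(\bar\x)\ge P(\p)+\tfrac\rho2\|\p-\bar\x\|^2\ge W(\z)+\rho\|\p-\bar\x\|^2-\rho\tau b^2 .
\]
It follows that $\|\p-\bar\x\|^2\le\tau b^2+\nu D^2/(2\rho)$, and so
\[
\|\nabla\Phi_{1/2\rho}(\x)\|^2=4\rho^2\|\x-\p\|^2\le8\rho^2\big(a^2+\|\p-\bar\x\|^2\big)\le8\rho^2r(\z)^2+4\rho\nu D^2 .
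\]

\emph{Part 4.} Eq.~\eqref{eq:PW} gives $W(\z)\ge\inf\Phi-\frac\nu2D^2$. Taking $\su=\x_0$ in the definition of $W(\z_0)$ and using $\rho\tau-\frac\nu2\le\frac\mu6$, we get
\[
W(\z_0)\le\max_{\sv\in\Y}\left\{\Phi(\x_0)-\tfrac\mu2\|\sv-\y^\star\|^2+\tfrac\mu6\|\sv-\y_0\|^2\right\}\le\Phi(\x_0)+\tfrac\mu3\|\y_0-\y^\star\|^2 .
\]
Subtracting the two bounds proves the claim.\qed

\subsection{Auxiliary results on the iterates}
\begin{lemma}\label{lem:step}
Let $\z\in\br^m\times\Y$, $\x'=\x-\ex\hat\g_{\x}$ and $\y'=\mathcal P_{\Y}(\y+\ey\hat\g_{\y})$ for arbitrary vectors $\hat\g_{\x},\hat\g_{\y}$. Then
\[
\frac{W(\z')-W(\z)}{2\rho\ex}\le\ip{\hat\g_{\x}}{\bar\x-\x}+\ip{\hat\g_{\y}}{\y'-\bar\y}+\frac{\ex}2\|\hat\g_{\x}\|^2-\frac{\|\y'-\y\|^2}{4\ey}.
\]
\end{lemma}
\begin{proof}
Since $\bar\y\in\Y$, the projection satisfies $\ip{\y'-\y-\ey\hat\g_{\y}}{\y'-\bar\y}\le0$. Therefore
\begin{align*}
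\|\x'-\bar\x\|^2-\|\x-\bar\x\|^2&=2\ex\ip{\hat\g_{\x}}{\bar\x-\x}+\ex^2\|\hat\g_{\x}\|^2,\\
\|\y'-\bar\y\|^2-\|\y-\bar\y\|^2&\le2\ey\ip{\hat\g_{\y}}{\y'-\bar\y}-\|\y'-\y\|^2 .
\end{align*}
Substitute these into part~1 of Lemma~\ref{lem:W} and use $\tau\ey=\ex$.
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose that, for some $S\ge0$, one iteration $\z\mapsto\z'$ of Algorithm~\ref{alg} from any $\z\in\br^m\times\Y$ satisfies
\begin{equation}\label{eq:descent}
\frac{\EE W(\z')-W(\z)}{2\rho\ex}\le-\frac\rho2r(\z)^2+\nu D^2+2\ey S^2 .
\end{equation}
Then Eq.~\eqref{eq:master} holds. If moreover $\tau=1/(480\ke)$, $128\rho\ey S^2\le\epsilon^2$ and $\epsilon^2\le4\rho\Delta_\Phi$, then
\begin{equation}\label{eq:final}
\EE\|\nabla\Phi_{1/2\rho}(\hat\x)\|^2\le\frac{9\Delta}{\ex(T+1)}+\frac{\epsilon^2}2 .
\end{equation}
\end{lemma}
\begin{proof}
Part~3 of Lemma~\ref{lem:W} turns Eq.~\eqref{eq:descent} into
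\[
\tfrac{\ex}8\EE\|\nabla\Phi_{1/2\rho}(\x_t)\|^2\le\EE W(\z_t)-\EE W(\z_{t+1})+\tfrac52\ex\rho\nu D^2+4\rho\ex\ey S^2 .
\]
Sum over $t=0,\ldots,T$, with $\z_{T+1}$ defined by one more iteration. Part~4 of Lemma~\ref{lem:W} then gives Eq.~\eqref{eq:master}.

Now let $\tau=1/(480\ke)$. If $\ke\ge\rho/\mu$, then $\nu=0$. Otherwise $\ke\ge\rho^2D^2/\epsilon^2$, and $\nu\le6\rho\tau\le\epsilon^2/(80\rho D^2)$. In both cases $20\rho\nu D^2\le\epsilon^2/4$ and $4\nu D^2\le\epsilon^2/(20\rho)\le\Delta$. Together with $32\rho\ey S^2\le\epsilon^2/4$, this yields Eq.~\eqref{eq:final}.
\end{proof}

\section{Smooth Setting}\label{app:smooth}
\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:smooth}, let $\rho\ge\ell$, $\ey\le\frac1{20\ell}$ and $\ex\le\min\{\ey,\frac1{20\rho}\}$. Then Eq.~\eqref{eq:descent} holds with $S=\sigma$.
\end{lemma}
\begin{proof}
Let $\g=\nabla f(\z)$ and $\hat\g=\g+\e$. Write $a=\|\x-\bar\x\|$, $b=\|\y-\bar\y\|$, $w=\|\y'-\y\|$ and $r=r(\z)$. Smoothness gives $\ip{\g_{\y}}{\y'-\y}\le f(\x,\y')-f(\x,\y)+\frac\ell2w^2$. Adding Eq.~\eqref{eq:suby} with $\sv=\bar\y$, we obtain
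\[
\ip{\g_{\y}}{\y'-\bar\y}\le f(\x,\y')-f(\x,\bar\y)-\tfrac\mu2b^2+\tfrac\ell2w^2 .
\]
Since $\|\g_{\x}-\nabla_{\x}f(\x,\y')\|\le\ell w$, Eq.~\eqref{eq:subx} at the point $(\x,\y')$ gives
\[
\ip{\g_{\x}}{\bar\x-\x}\le f(\bar\x,\y')-f(\x,\y')+\tfrac\rho2a^2+\ell aw .
\]
Add these inequalities, apply part~2 of Lemma~\ref{lem:W} with $\sv=\y'$, and use $\ell aw\le\frac\rho4r^2+\ell w^2$. For every realization of $\e$, this gives
\begin{equation}\label{eq:s1}
\ip{\g_{\x}}{\bar\x-\x}+\ip{\g_{\y}}{\y'-\bar\y}\le-\tfrac{3\rho}4r^2+\nu D^2+\tfrac{3\ell}2w^2 .
\end{equation}
Next, $\bar\x$ minimizes $Q_{\z}(\cdot,\bar\y)$, so $\nabla_{\x}f(\bar\z)=2\rho(\x-\bar\x)$. Hence $\|\g_{\x}\|\le2\rho a+\ell(a+b)\le3\rho a+\ell b$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:s2}
\tfrac{\ex}2\|\g_{\x}\|^2\le\tfrac{\ex}2\left(9\rho^2+\tfrac{\ell^2}\tau\right)r^2=\tfrac12\left(9\rho^2\ex+\ell^2\ey\right)r^2\le\tfrac\rho4r^2 .
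\end{equation}
The noise terms $\ip{\e_{\x}}{\bar\x-\x}$, $\ip{\e_{\y}}{\y-\bar\y}$ and $\ip{\e_{\x}}{\g_{\x}}$ have mean zero, because $\bar\z$ is determined by $\z$. Also, $\ip{\e_{\y}}{\y'-\y}\le2\ey\|\e_{\y}\|^2+w^2/(8\ey)$. Lemma~\ref{lem:step} with Eqs.~\eqref{eq:s1} and~\eqref{eq:s2} now yields
\[
\frac{\EE W(\z')-W(\z)}{2\rho\ex}\le-\frac\rho2r^2+\nu D^2+\left(\frac{3\ell}2-\frac1{8\ey}\right)\EE w^2+\frac{\ex}2\EE\|\e_{\x}\|^2+2\ey\EE\|\e_{\y}\|^2 .
\]
The coefficient of $\EE w^2$ is negative, and the last two terms sum to at most $2\ey\sigma^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:smooth}.} The stepsizes satisfy the hypotheses of Lemmas~\ref{lem:smooth} and~\ref{lem:sum} with $\rho=\ell$ and $S=\sigma$. The claim follows from Eq.~\eqref{eq:final}.\qed

\paragraph{Proof of Theorem~\ref{thm:batch}.} We run the analysis with the larger parameter $\rho=\kappa\ell$. Then $6\rho\tau=\mu$, so $\nu=0$, and Lemma~\ref{lem:smooth} applies. Eq.~\eqref{eq:master} becomes
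\[
\EE\|\nabla\Phi_{1/2\rho}(\hat\x)\|^2\le\frac{8\Delta}{\ex(T+1)}+\frac{\epsilon^2}8\le\frac{\epsilon^2}4 .
\]
When $f$ is $\ell$-smooth and $\mu$-strongly concave in $\y$ over a convex compact set, $\Phi$ is $2\kappa\ell$-smooth~\cite[Lemma~4.3 of the arXiv version]{LJJ}. The proximal point $\p$ of any $\x$ satisfies $\nabla\Phi(\p)=2\rho(\x-\p)$. Therefore $\|\nabla\Phi(\x)\|\le\|\nabla\Phi(\p)\|+2\rho\|\x-\p\|=2\|\nabla\Phi_{1/2\rho}(\x)\|$, which proves the claim.\qed

\section{Nonsmooth Setting}\label{app:nonsmooth}
\begin{lemma}\label{lem:nonsmooth}
Under Assumption~\ref{ass:lip}, Eq.~\eqref{eq:descent} holds with $S^2=L^2+\sigma^2$ for all $0<\ex\le\ey$.
\end{lemma}
\begin{proof}
Young's inequality gives $\ip{\hat\g_{\y}}{\y'-\y}-\|\y'-\y\|^2/(4\ey)\le\ey\|\hat\g_{\y}\|^2$. Both $\EE\|\hat\g_{\x}\|^2$ and $\EE\|\hat\g_{\y}\|^2$ are at most $S^2$. Taking expectations in Lemma~\ref{lem:step}, we get
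\[
\frac{\EE W(\z')-W(\z)}{2\rho\ex}\le\ip{\g_{\x}}{\bar\x-\x}+\ip{\g_{\y}}{\y-\bar\y}+2\ey S^2 .
\]
By Eqs.~\eqref{eq:subx} and~\eqref{eq:suby}, the two inner products sum to at most
\[
f(\bar\x,\y)-f(\x,\bar\y)+\tfrac\rho2\|\x-\bar\x\|^2-\tfrac\mu2\|\y-\bar\y\|^2 .
\]
Part~2 of Lemma~\ref{lem:W} with $\sv=\y$ bounds this by $-\rho\,r(\z)^2+\nu D^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:nonsmooth}.} Part~1 follows from Lemma~\ref{lem:nonsmooth} and Eq.~\eqref{eq:final}.

For part~2, suppose first that $\mu\le\epsilon^2/(\rho D^2)$. Then $\Delta\le\Delta_\Phi+\epsilon^2/(2\rho)\le3\Delta_\Phi$, and we are done. Otherwise $\ke\ge\rho/\mu$. During the preliminary iterations $\x_t=\x_0$, so Eq.~\eqref{eq:suby} and strong concavity give $\ip{\g_{\y}^t}{\y^\star-\y_t}\ge\mu\|\y_t-\y^\star\|^2$. Since the projection is nonexpansive, $\delta_t=\EE\|\y_t-\y^\star\|^2$ obeys
\[
\delta_{t+1}\le\frac{t-1}{t+1}\,\delta_t+\frac{S^2}{\mu^2(t+1)^2}\qquad(t\ge0).
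\]
By induction, $\delta_t\le S^2/(\mu^2t)$ for $t\ge1$. Hence $\frac\mu2\delta_{T_0}\le\epsilon^2/(2\rho)$, and the initial gap of the main run has expectation at most $3\Delta_\Phi$. Apply Eq.~\eqref{eq:final} conditionally on $\y_{T_0}$ and take expectations. This shows that $T+1\ge54\Delta_\Phi/(\ex\epsilon^2)$ suffices. Finally, $T_0$ is within the claimed bound because $\epsilon^2\le4\rho\Delta_\Phi$.\qed

\section{Lower Bound in the Nonsmooth Setting}\label{app:lower}
\subsection{The gated chain}
Fix integers $N,K\ge1$. Let $\psi$ be a fixed nondecreasing $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let
\[
\phi(t)=\frac12+\frac{\arctan t}\pi,\qquad h(t)=\max_{0\le v\le1}\left\{vt-\frac{v^2}2\right\}=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le1,\\ t-1/2,&t\ge1.\end{cases}
\]
The variables are $\sa\in\br^N$ and $\bb=(b_{ij})\in\br^{NK}$, and we put $a_0=3$. With $\theta_i=\frac\pi2\psi(a_i-1)$, define for $1\le i\le N$
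\[
\lambda_i(\sa)=\psi(a_{i-1}-2)\phi(a_i),\qquad c_i(\sa)=\sin\theta_{i-1}\prod_{j=i}^N\cos\theta_j,\qquad q_i(\bb)=\min_{1\le j\le K}\left\{\sqrt K\,b_{ij}+\frac j{4K}\right\}.
\]
Here $\lambda_i$ is the $i$th link of the primal chain, the vector $c(\sa)$ indicates which link is next, and $q_i$ measures progress in the $i$th dual block. Set
\begin{align*}
F(\sa)&=\sum_{i=1}^N\big(h(-a_i-1)-\lambda_i(\sa)\big), & B(\sa)&=\sum_{i=1}^Nc_i(\sa)\lambda_i(\sa),\\
V(\sa,\bb)&=h\big(\|(c(\sa)-q(\bb))_+\|\big), & H(\sa,\bb)&=F(\sa)-h\big(16V(\sa,\bb)-B(\sa)\big).
\end{align*}

\begin{lemma}\label{lem:H}
We have $0\le B\le1$, and there is an absolute constant $C\ge1$ such that:
\begin{enumerate}
\item $H(\cdot,\bb)$ and $F$ are $C$-smooth and $C\sqrt N$-Lipschitz, for every $\bb$.
\item $H(\sa,\cdot)$ is concave and $16\sqrt K$-Lipschitz, and $\max_{\|\bb\|\le1}H(\sa,\bb)=F(\sa)$, for every $\sa$.
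\item $F(0)-\inf F\le N$. If $a_N<3$, then some index $i$ has $a_i<3$ and $\partial_iF(\sa)\le-\frac1{32}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a map \emph{regular} if it and its Jacobian are Lipschitz with absolute constants, independent of $N$, $K$ and $\bb$. Sums and compositions of two regular maps are regular.

We first show that $c$ is regular. Define unit vectors recursively by $\omega_0=1$ and $\omega_i=(\cos\theta_i\,\omega_{i-1},\ \sin\theta_i)\in\br^{i+1}$. Since $\theta_0=\pi/2$, the vector $c$ consists of the first $N$ coordinates of $\omega_N$. In particular $\|c\|\le1$. Differentiate along a line in $(\theta_1,\ldots,\theta_N)$ with direction $\sv$. Since $\dot\omega_{i-1}\perp\omega_{i-1}$,
\[
\|\dot\omega_i\|^2=\cos^2\theta_i\|\dot\omega_{i-1}\|^2+v_i^2,\qquad \ddot\omega_i=\big(\cos\theta_i\,\ddot\omega_{i-1}-2v_i\sin\theta_i\,\dot\omega_{i-1},\ 0\big)-v_i^2\omega_i .
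\]
The second identity gives $\|\ddot\omega_i\|\le\|\ddot\omega_{i-1}\|+\sin^2\theta_i\|\dot\omega_{i-1}\|^2+2v_i^2$. Adding the first and summing over $i$ yields $\|\ddot\omega_N\|+\|\dot\omega_N\|^2\le3\|\sv\|^2$. So $\theta\mapsto\omega_N$ is regular. The coordinatewise map $\sa\mapsto\theta$ is regular too, and hence so is $c$.

Each term $c_i\lambda_i$ is $C^2$, takes values in $[0,1]$, and has first and second derivatives bounded by absolute constants. The term and these derivatives vanish unless $a_{i-1}>2$ and $a_j\le2$ for all $j\ge i$. At most one index $i$ meets this condition at any point. Thus $B$ is regular and $0\le B\le1$.

Next, observe that
\[
h(\|\su_+\|)=\max\left\{\ip{\sv}{\su}-\tfrac12\|\sv\|^2:\ \sv\ge0,\ \|\sv\|\le1\right\}.
\]
This function of $\su$ is convex, coordinatewise nondecreasing and $1$-Lipschitz. It is $1$-smooth, since its gradient is the projection of $\su$ onto the constraint set.

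\emph{Part 1.} By the above, $V(\cdot,\bb)$ and $h(16V(\cdot,\bb)-B)$ are regular. The partial derivatives of $F$ are bounded by an absolute constant. The Hessian of $\sum_i\lambda_i$ is tridiagonal with bounded entries, and $h'$ is $1$-Lipschitz. This proves the claim.

\emph{Part 2.} Each $q_i$ is concave and $\sqrt K$-Lipschitz in its own block, so $q$ is $\sqrt K$-Lipschitz. Hence $V(\sa,\cdot)$ is convex and $\sqrt K$-Lipschitz. Since $h$ is convex, nondecreasing and $1$-Lipschitz, $H(\sa,\cdot)$ is concave and $16\sqrt K$-Lipschitz. We have $H\le F$ because $h\ge0$. The choice $b_{ij}=c_i(\sa)/\sqrt K$ has $\|\bb\|\le1$ and $q(\bb)\ge c(\sa)$. For this choice $V=0$ and $H=F-h(-B)=F$.

\emph{Part 3.} We have $F(0)\le0$ and $F\ge-N$. Let $i$ be the least index with $a_i<3$. Then $\psi(a_{i-1}-2)=1$. As every $\lambda_j$ is nondecreasing in $a_i$, we get $\partial_iF\le-h'(-a_i-1)-\phi'(a_i)$. If $a_i\le-2$, this is at most $-1$. Otherwise $|a_i|<3$, and it is at most $-\frac1{10\pi}<-\frac1{32}$.
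\end{proof}

Let block $i$ consist of $b_{i1},\ldots,b_{iK},a_i$, in this order. Concatenate blocks $1,\ldots,N$ and rename the resulting $J=N(K+1)$ coordinates $\zeta_1,\ldots,\zeta_J$. Put $\alpha=1/(8K^{3/2})$.

\begin{lemma}\label{lem:chain}
For each $1\le t\le J$, on the open set $\{\zeta:|\zeta_j|<\alpha\text{ for all }j\ge t\}$ the function $H$ depends only on $\zeta_1,\ldots,\zeta_t$.
\end{lemma}
\begin{proof}
Let $\zeta_t$ lie in block $i$. For $l\ge i$ we have $|a_l|<1$, so $h(-a_l-1)=0$ and $\theta_l=0$. Thus $c$ depends only on $a_1,\ldots,a_{i-1}$. For $l>i$ we have $\lambda_l=c_l=0$ and $q_l>\frac1{4K}-\frac1{8K}>0$, so $(c_l-q_l)_+=0$. Hence $H$ does not depend on the blocks after $i$. This settles the case $\zeta_t=a_i$.

Suppose that $\zeta_t=b_{ij}$. Then $\sqrt K|b_{ik}|<\frac1{8K}$ for all $k\ge j$. In the minimum defining $q_i$, the $j$th term is therefore smaller than all later terms and smaller than $\frac12$. So $q_i<\frac12$, and $V$ depends only on $\zeta_1,\ldots,\zeta_t$. It remains to rule out dependence on $a_i$, which can enter only through $\lambda_i$.

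If $a_{i-1}\le2$, then $\lambda_i=0$. If $a_{i-1}>2$, then $c_i=1$. In that case $V\ge h(\frac12)=\frac18$, so $16V-B\ge1$ and
\[
H=F+B-16V+\tfrac12 .
\]
The term $-\lambda_i$ in $F$ cancels the term $c_i\lambda_i=\lambda_i$ in $B$.
\end{proof}

\subsection{Embedding in high dimension}
Let $\Gamma=C\sqrt N$ and $\Lambda=2000\Gamma$. For $\x\in\br^d$, let $\gamma(\x)=\Lambda/\sqrt{\Lambda^2+\|\x\|^2}$ and $\chi(\x)=\gamma(\x)\x$, so that $\|\chi(\x)\|<\Lambda$. Given matrices $U_1\in\br^{d\times N}$ and $U_2\in\br^{d\times NK}$, each with orthonormal columns, define
\[
\hat f(\x,\y)=H\big(U_1^\top\chi(\x),U_2^\top\y\big)+4\Gamma\sqrt{\Lambda^2+\|\x\|^2}.
\]
By part~2 of Lemma~\ref{lem:H},
\[
\hat\Psi(\x):=\max_{\|\y\|\le1}\hat f(\x,\y)=F\big(U_1^\top\chi(\x)\big)+4\Gamma\sqrt{\Lambda^2+\|\x\|^2}.
\]

\begin{lemma}\label{lem:embed}
The functions $\hat f(\cdot,\y)$ and $\hat\Psi$ are $2C$-smooth and $5\Gamma$-Lipschitz, and $\hat\Psi(0)-\inf\hat\Psi\le N$. If $\sa=U_1^\top\chi(\x)$ has $a_N<3$, then $\|\nabla\hat\Psi(\x)\|\ge\frac1{64}$.
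\end{lemma}
\begin{proof}
The Jacobian of $\chi$ is $\gamma(I-\chi\chi^\top/\Lambda^2)$, which has norm at most $1$. It is $(3/\Lambda)$-Lipschitz, because $\gamma$ is $(1/\Lambda)$-Lipschitz and $\chi\chi^\top/\Lambda^2$ is $(2/\Lambda)$-Lipschitz. The gradient of $\sqrt{\Lambda^2+\|\x\|^2}$ is $\chi/\Lambda$. By Lemma~\ref{lem:H}, both functions are $5\Gamma$-Lipschitz and smooth with constant $C+7\Gamma/\Lambda\le2C$. The gap bound holds since the square root is minimized at $0$.

If $\|\chi\|\ge\Lambda/2$, then $\|\nabla\hat\Psi\|\ge2\Gamma-\Gamma\ge1$. Otherwise $\gamma=(1-\|\chi\|^2/\Lambda^2)^{1/2}\ge\frac34$, and
\[
\nabla\hat\Psi(\x)=\gamma U_1\nabla F(\sa)+\beta\chi/\Lambda,\qquad \beta=4\Gamma-\gamma\ip{\chi/\Lambda}{U_1\nabla F(\sa)}\in[0,5\Gamma].
\]
Take the index $i$ from part~3 of Lemma~\ref{lem:H}. The inner product of $\nabla\hat\Psi(\x)$ with the $i$th column of $U_1$ equals $\gamma\,\partial_iF(\sa)+\beta a_i/\Lambda\le-\frac3{128}+\frac{15}{2000}\le-\frac1{64}$.
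\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1: scaling.} Since $\mu\le\rho$ and $\epsilon\le\rho D$, we have $\ke=\min\{\rho/\mu,\rho^2D^2/\epsilon^2\}\ge1$. Set
\[
s=\frac{640C\epsilon}\rho,\quad \delta=320\epsilon s,\quad R=\frac{\epsilon\sqrt{\ke}}{2\rho},\quad N=\left\lfloor\frac{\rho\bar\Delta}{(3200C\epsilon)^2}\right\rfloor,\quad K=\left\lfloor\Big(\frac{LR}{34\delta}\Big)^2\right\rfloor .
\]
Before rounding, $N$ and $K$ are absolute constants times $\rho\bar\Delta/\epsilon^2$ and $\ke L^2/\epsilon^2$. Both ratios are at least $1/c_0$. For small enough $c_0$ we thus have $N,K\ge1$, and the query budget is at most $NK\le J-1$. Let $d=J+\lceil4J^2\Lambda^2/\alpha^2\rceil$, and define
\[
f(\x,\y)=\delta\hat f(\x/s,\y/R)-\tfrac\mu2\|\y\|^2,\qquad \Y=\{\y\in\br^d:\|\y\|\le R\},\qquad \Psi(\x)=\delta\hat\Psi(\x/s).
\]

\emph{Step 2: the assumptions hold.} We have $2R\le D$ and $\mu R^2\le\epsilon^2/(4\rho)\le\delta/2$. The function $f$ is $\mu$-strongly concave in $\y$. It is smooth in $\x$ with constant $2C\delta/s^2=\rho$, hence $\rho$-weakly convex in $\x$. Its Lipschitz constant in $\x$ is at most
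\[
5\Gamma\delta/s=1600C\epsilon\sqrt N\le\tfrac12\sqrt{\rho\bar\Delta}\le L/2 .
\]
For $\|\y\|\le2R$, its Lipschitz constant in $\y$ is at most $16\sqrt K\delta/R+2\mu R\le17\sqrt K\delta/R\le L/2$. Moreover,
\begin{equation}\label{eq:sandwich}
\Psi-\tfrac\mu2R^2\le\Phi\le\Psi .
\end{equation}
So the initial gap at the origin is at most $\delta N+\mu R^2\le2\delta N\le\bar\Delta/(25C)\le\bar\Delta$.

\emph{Step 3: unfinished points are not stationary.} Suppose that $\sa=U_1^\top\chi(\x/s)$ has $a_N<3$. Lemma~\ref{lem:embed} gives $\|\nabla\Psi(\x)\|\ge\delta/(64s)=5\epsilon$. Let $\p$ and $\p'$ be the proximal points of $\x$ for $\Phi$ and $\Psi$. Since $\Psi$ is $\rho$-smooth and $\nabla\Psi(\p')=2\rho(\x-\p')$, we have $5\epsilon\le3\rho\|\x-\p'\|$. Both proximal problems are $\rho$-strongly convex. Adding their quadratic growth inequalities and using Eq.~\eqref{eq:sandwich}, we get
\[
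\rho\|\p-\p'\|^2\le(\Psi-\Phi)(\p)-(\Psi-\Phi)(\p')\le\tfrac\mu2R^2\le\tfrac{\epsilon^2}{8\rho}.
\]
Therefore $\|\nabla\Phi_{1/2\rho}(\x)\|=2\rho\|\x-\p\|\ge\frac{10}3\epsilon-\epsilon>2\epsilon$.

\emph{Step 4: each query reveals at most one coordinate.} Draw $U_1$ and $U_2$ independently and uniformly among matrices with orthonormal columns. List their columns as $\su_1,\ldots,\su_J$, in the order of $\zeta_1,\ldots,\zeta_J$. At a point $\z=(\x,\y)$, the $j$th argument of $H$ is $\zeta_j(\z)=\ip{\su_j}{\chi(\x/s)}$ for a primal coordinate and $\zeta_j(\z)=\ip{\su_j}{\y/R}$ for a dual one. Let $f^{(t)}$ be obtained from $f$ by replacing $\zeta_j$ with $0$ for all $j>t$. This function is determined by $\su_1,\ldots,\su_t$.

Fix the seed of the algorithm. By padding, assume that it makes exactly $J-1$ queries. Consider the auxiliary run in which the $t$th query $\z_t$ is answered using $f^{(t)}$, and let $\z_J=(\hat\x,0)$ be its output. Then $\z_t$ is a function of $\su_1,\ldots,\su_{t-1}$. Conditionally on these vectors, each $\su_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. Both $\chi(\x_t/s)$ and $\y_t/R$ have norm at most $\Lambda$, so $\EE\,\zeta_j(\z_t)^2\le\Lambda^2/(d-J)$. By Markov's inequality and a union bound, the event
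\[
\mathcal E=\{|\zeta_j(\z_t)|<\alpha\text{ for all }1\le t\le j\le J\}
\]
has probability at least $1-J^2\Lambda^2/(\alpha^2(d-J))\ge\frac34$.

On $\mathcal E$, Lemma~\ref{lem:chain} shows that $f=f^{(t)}$ in a neighborhood of $\z_t$ for every $t$. The oracle answers for $f$ and $f^{(t)}$ at $\z_t$ then agree, so by induction the true run coincides with the auxiliary run. Its output has $a_N=\zeta_J(\z_J)<3$, and Step~3 gives $\|\nabla\Phi_{1/2\rho}(\hat\x)\|>2\epsilon$.

This failure has probability at least $3/4$ over $(U_1,U_2)$ for every seed. By Fubini's theorem, there is a fixed pair $(U_1,U_2)$ for which it has probability at least $3/4$ over the seed.\qed

\end{document}
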